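\documentclass[twocolumn]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\mc}{\mathcal C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Near-Optimal Exponents for Possible and Necessary Winners in Social Polls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
In a social poll, agents vote one at a time, and an agent follows the majority of her earlier friends if that majority supports one of her $k$ preferred candidates. For $n$ unweighted agents, $m$ candidates and a network of treewidth $t$, Gaspers, Naroditskiy, Narodytska and Walsh computed all achievable scores in time $O(n^{2tk+2m+1})$, where $t$, $k$ and $m$ are fixed. We reduce this to $n^{t+m}$ times a polylogarithmic factor. In particular, the exponent no longer depends on $k$. Under the Strong Exponential Time Hypothesis, the new exponent is within an additive $2$ of optimal for all $t\ge2$ and $m\ge3$. We also confirm their conjecture on parameterized intractability: already with three candidates, the possible winner problem and the complement of the necessary winner problem are W[1]-hard parameterized by treewidth.
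\end{abstract}

\section{Introduction}

When a poll runs on a social network, participants can see how their friends have voted. The result then depends on the order of participation as well as on the preferences. Gaspers, Naroditskiy, Narodytska and Walsh~\cite{GNNW} proposed a model of such polls and asked which candidates win for some voting order (the possible winners) and which win for every voting order (the necessary winners). The first question is also the one faced by a chair who can schedule the voters.

Both questions are intractable on general networks. The main positive result of~\cite{GNNW} is a dynamic program that lists all achievable scores when the treewidth $t$ and the number $m$ of candidates are bounded. If each agent has $k$ preferred candidates, its running time is a polynomial of degree $2tk+2m+1$. The authors conjectured that the winner problems are W[1]-hard parameterized by $t+m$. They supported this with bounds on the number of states needed by certain kinds of algorithms.

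We determine the best degree up to an additive constant, assuming the Strong Exponential Time Hypothesis (SETH). The term $tk$ appears because the known algorithm keeps $k$ counters for each agent in a bag of the tree decomposition. This looks hard to avoid: an agent stays with her top choice only if each of $k-1$ other candidates fails to reach a majority. We show that all these conditions can be certified by a single counter, provided that the candidate it refers to may change along the decomposition. These counters can also be combined at join nodes in near-linear time. Together with a suitable decomposition, this gives degree $t+m$.

For the converse, we show that one unit of treewidth and one additional candidate can each enforce one linear equation on a common set of binary choices. A single construction then gives the conjectured W[1]-hardness and a conditional lower bound of $t+m-2$ on the degree.

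\section{Problem Statement}

We use the refined model of~\cite{GNNW}. An instance has a graph $G=(V,E)$ on $n\ge2$ agents and a set $\mc$ of $m$ candidates. Adjacent agents are \emph{friends}. Agent $x$ has a set $P(x)\subseteq\mc$ of $k\ge2$ \emph{preferred} candidates, one of which is her \emph{top} candidate $p_1(x)$.

A \emph{voting order} is a linear order on $V$. When her turn comes, $x$ inspects the friends who have already voted. If strictly more than half of them chose the same candidate $c\in P(x)$, she votes for $c$. In all other cases she votes for $p_1(x)$.

The resulting \emph{score function} $\#:\mc\to\NN$ counts the votes for each candidate. A score function is \emph{achievable} if some voting order produces it. All candidates of maximum score are winners. Given a candidate $c^*$, the \emph{unweighted possible winner} problem (UPW) asks whether $c^*$ wins for some order. The \emph{unweighted necessary winner} problem (UNW) asks whether $c^*$ wins for all orders. In the \emph{weighted necessary winner} problem (WNW), agents have integer weights, which count towards the scores but do not affect how friends influence each other.

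\section{Overview of Results}

Our main result computes all achievable score functions deterministically in time
\[
2^{O(m)}(kt)^{O(t)}\,n^{t+m}\log^{O(1)}n ,
\]
given a tree decomposition of width $t\ge1$ (Theorem~\ref{thm:main}). This solves UPW. The same method solves UNW with exponent $t+2$ and WNW with exponent $2t+2$ (Corollaries~\ref{cor:unw} and~\ref{cor:wnw}). For bounded treewidth, these last two algorithms are polynomial even when $k$ and $m$ are both part of the input, whereas~\cite{GNNW} needs $k$ to be a constant.

With three candidates and $k=2$, UPW and the complement of UNW are W[1]-hard parameterized by treewidth. On forests of stars, UPW is W[1]-hard parameterized by $m$ (Theorem~\ref{thm:w1}). Three candidates are needed for such results, since UPW and UNW take linear time with two (Proposition~\ref{prop:two}).

Finally, for fixed $t\ge2$ and $m\ge3$, SETH rules out any exponent below $t+m-2$ for UPW and any exponent below $t$ for UNW (Theorem~\ref{thm:seth}). For example, when $t=k=2$ and $m=3$, the exponent for UPW drops from $15$ to $5$, and under SETH it cannot drop below $3$. Table~\ref{tab:results} collects the bounds.

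\begin{table*}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
problem & upper bound in \cite{GNNW} & new upper bound & lower bound under SETH\\
\hline\hline
all scores, UPW & $2tk+2m+1$ & $t+m$ (Thm~\ref{thm:main}) & $t+m-2$ (Thm~\ref{thm:seth})\\
UNW & $2tk+1$ & $t+2$ (Cor~\ref{cor:unw}) & $t$ (Thm~\ref{thm:seth})\\
WNW & $2tk+1$ & $2t+2$ (Cor~\ref{cor:wnw}) & $t$ (Thm~\ref{thm:seth})\\
\hline
\end{tabular}
\caption{Exponents of $n$ for fixed $t$, $k$ and $m$, ignoring polylogarithmic factors. The lower bounds hold for $t\ge2$ and $m\ge3$, already with $k=2$.}
\label{tab:results}
\end{table*}

\section{Related work}

Konczak and Lang~\cite{KL} introduced possible and necessary winners for incomplete preferences. The version in which the voting order is the unknown comes from~\cite{GNNW}, which is the closest earlier work. We know of no later improvement of its algorithm and no earlier proof of its conjecture. From that paper we take the plan of guessing the votes and relative order of the agents in a bag, and of checking an agent when she is forgotten. We also take the reduction of the necessary winner problem to pairwise score differences, and the use of isolated agents to adjust scores.

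Several neighboring models have been studied. Bredereck and Elkind~\cite{BE} consider control of the update order in majority opinion diffusion. De, Dey and Sanyal~\cite{DDS} give treewidth algorithms for online polls in which votes are fixed and participation is controlled. Ben-Zwi et al.~\cite{BHLN} show that the exponent for target set selection must grow with the treewidth, under standard assumptions. There the choice is a seed set for a monotone process, rather than an order.

Our algorithm builds on three known techniques. Cancelling pairs of different votes is the idea of the Boyer--Moore majority algorithm~\cite{BM}. That algorithm needs a second pass to check whether its surviving candidate has a majority. Lemma~\ref{lem:counter} turns the idea into a locally checkable certificate that no majority exists. Fast convolution at join nodes was developed by van Rooij, Bodlaender and Rossmanith~\cite{RBR}, among others. The decomposition in Lemma~\ref{lem:dec} is a form of bucket elimination~\cite{Dechter}.

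\section{Preliminaries}

\step{Graph theory.}
A \emph{tree decomposition} of $G$ is a tree whose nodes $i$ carry bags $B_i\subseteq V$, such that every edge lies in a bag and the nodes containing any given vertex form a nonempty subtree. Its \emph{width} is the largest bag size minus one, and the \emph{treewidth} is the smallest possible width. A graph has treewidth at most $t$ if and only if its vertices can be eliminated one by one, each time turning the at most $t$ remaining neighbors into a clique. Such a graph has at most $tn$ edges. Our algorithms take as input a decomposition of width $t\ge1$ with $O(n)$ nodes. For fixed $t$, one can be found in linear time~\cite{Bodlaender}. Inequalities between vectors are coordinatewise.

\step{Hard problems.}
An instance of \textsc{Vector Subset Sum} consists of vectors $w_1,\dots,w_q\in\NN^r$ and a target $K\in\NN^r$. Writing $w(S)=\sum_{j\in S}w_j$, it asks whether $w(S)=K$ for some $S\subseteq\{1,\dots,q\}$. SETH states that for every $\varepsilon>0$ there is a $\kappa$ such that $\kappa$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\varepsilon)N})$. We use two known results.
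\begin{description}
\item[(A)] \textsc{Vector Subset Sum} is W[1]-hard parameterized by $r$, even if all numbers are given in unary~\cite{GOR}.
\item[(B)] Under SETH, for all $r\ge1$ and $\varepsilon>0$, it cannot be solved in dimension $r$ in time $2^{o(q)}\|K\|_1^{r-\varepsilon}$. This is \cite[Theorem~2.1]{BDW}, which is derived from the \textsc{Subset Sum} lower bound of Abboud et al.~\cite{ABHS}.
\end{description}

\section{Tractable cases}

We begin with three lemmas. They describe the counter, the way two counters are combined, and the decomposition.

For a nonempty finite alphabet $\Sigma$ and $\sigma\in\Sigma$, let $u_\sigma\in\ZZ^\Sigma$ have entry $1$ in coordinate $\sigma$ and $-1$ in all other coordinates. Then
\begin{equation}\label{eq:cancel}
u_\sigma+u_\tau\le0\qquad\text{whenever }\sigma\ne\tau .
\end{equation}
A \emph{counter} is a pair $(\sigma,z)\in\Sigma\times\ZZ$. In sums and inequalities it stands for the vector $zu_\sigma$. The integer $z$ may be negative.

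\begin{lemma}\label{lem:counter}
Suppose $2N$ tokens are placed on the nodes of a rooted tree. Each token carries a symbol from $\Sigma$, and no symbol is on more than $N$ tokens. Let $\mu_i$ be the sum of the vectors $u_\sigma$ of the tokens at node $i$. Then there are counters $s_i=(\sigma_i,z_i)$ with $|z_i|\le2N$ such that $s_i=0$ at the root and, at every node $i$,
\begin{equation}\label{eq:local}
s_i\ \ge\ \mu_i+\sum_{j\text{ child of }i}s_j .
\end{equation}
\end{lemma}

\begin{proof}
We run a process that deletes tokens, moves tokens, and declares nodes \emph{finished} in post-order. Let $\lambda_i$ be the sum of the vectors of the tokens currently at $i$. We maintain two invariants. First, the number of remaining tokens is even and no symbol is on more than half of them. Second, every unfinished node $i$ satisfies
\begin{equation}\label{eq:inv}
\lambda_i\ \ge\ \mu_i+\sum_{j\text{ finished child of }i}s_j .
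\end{equation}
Both hold at the start.

The process stops as soon as some symbol is on exactly half of the remaining tokens. This includes the case that no token remains. Until then, it takes the first unfinished node $i$ and does one of the following.
\begin{itemize}
\item If $i$ holds two tokens with different symbols, it deletes both. By~\eqref{eq:cancel}, $\lambda_i$ does not decrease. Before the deletion there were $2N'$ tokens, with each symbol on at most $N'-1$ of them. So the first invariant is also preserved.
\item Otherwise, the tokens at $i$, if any, have the same symbol, so $\lambda_i$ is a counter. The node $i$ is not the root, since then it would hold all remaining tokens, the first invariant would force there to be none, and we would have stopped. The process sets $s_i=\lambda_i$, finishes $i$, and moves its tokens to its parent. All children of $i$ are finished, so~\eqref{eq:inv} gives~\eqref{eq:local} at $i$. At the parent, both sides of~\eqref{eq:inv} change by $s_i$.
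\end{itemize}
Every step deletes tokens or finishes a node. So the process stops, with some symbol $\tau$ on exactly half of the remaining tokens.

For each unfinished node $i$, let $z_i$ be the number of $\tau$-tokens now in its subtree minus the number of other tokens there, and put $s_i=(\tau,z_i)$. At the root, $z_i=0$. The subtree of a finished node holds no tokens, and $-u_\tau\ge u_\sigma$ for $\sigma\ne\tau$. Hence
\[
s_i\ \ge\ \lambda_i+\sum_{j\text{ unfinished child of }i}s_j .
\]
Together with~\eqref{eq:inv}, this gives~\eqref{eq:local}.
\end{proof}

Call a function of $(z',z'',z)\in\ZZ^3$ \emph{elementary} if it is the indicator of a condition
\[
z'\in I',\qquad z''\in I'',\qquad z'+\eta z''\in J(z).
\]
Here $I',I''\in\{\ZZ,\NN\}$ and $\eta\in\{1,-1\}$ are fixed, and $J(z)$ is an interval, possibly empty or unbounded, that depends only on $z$.

\begin{lemma}\label{lem:elem}
Let $|\Sigma|\ne2$ and $\sigma',\sigma'',\sigma\in\Sigma$. The indicator of $z'u_{\sigma'}+z''u_{\sigma''}\le zu_\sigma$ is elementary or is the difference of two elementary functions.
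\end{lemma}

\begin{proof}
If $\sigma'=\sigma''$, the condition says that $z'+z''$ lies in the interval $\{y:yu_{\sigma'}\le zu_\sigma\}$. In the remaining cases $|\Sigma|\ge3$.

Let $\sigma=\sigma'\ne\sigma''$. The coordinates $\sigma'$ and $\sigma''$ together say that $z'-z''=z$. Every other coordinate says that $z'+z''\ge z$. So the condition is that $z''\ge0$ and $z'-z''=z$. The case $\sigma=\sigma''\ne\sigma'$ is symmetric.

If the three symbols are distinct, their coordinates say that
\[
|z'-z''|\ \le\ -z\ \le\ z'+z'' .
\]
This implies $z',z''\ge0$. It also implies the inequality $z\le z'+z''$ given by any further coordinate. The indicator therefore equals
\[
[z',z''\ge0]\cdot\bigl([\,|z'-z''|\le-z\,]-[\,z'+z''<-z\,]\bigr),
\]
because for $z',z''\ge0$ the last condition implies the one before it.
\end{proof}

For a node $i$ of a tree decomposition, let $D_i=\prod_{x\in B_i}(\deg(x)+1)$.

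\begin{lemma}\label{lem:dec}
In time $t^{O(1)}n^2\log n$, a tree decomposition of width $t$ can be turned into a rooted one of width at most $t$ that has an empty root bag, satisfies $\sum_iD_i\le2^{O(t)}n^{t+1}$, and has only the following kinds of nodes.
\begin{description}\itemsep=0pt
\item[Leaf:] there is one leaf with bag $\{x\}$ for each agent $x$, and one with bag $\{x,y\}$ for each edge $xy$.
\item[Forget node:] $i$ has one child $j$, and $B_i=B_j\setminus\{x\}$ for some $x\in B_j$.
\item[Join node:] $i$ has two children $j,j'$, and $B_i=B_j\cup B_{j'}$.
\end{description}
\end{lemma}

\begin{proof}
Turning all bags into cliques gives a chordal supergraph $H$ of $G$. Fix a perfect elimination ordering of $H$. Each agent $x$ forms a clique $A_x$ of size at most $t+1$ with her later neighbors in $H$.

Start with the forest consisting of the required leaves, and process the agents in this ordering. Throughout, every root bag is a clique of $H$ consisting of unprocessed agents. To process $x$, take all roots whose bags contain $x$. These bags are subsets of $A_x$. In a first phase, join two such roots as long as two of them have equal bags. At most $2^t$ roots remain. In a second phase, join these one by one and put a node forgetting $x$ on top. After the last agent, join all remaining roots, whose bags are empty. The nodes containing $x$ form a subtree whose root is the child of the node forgetting $x$. We thus obtain a tree decomposition with $O(tn)$ nodes, within the stated time.

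It remains to bound $\sum_iD_i$. The leaves of edges contribute at most $(n+2|E|)^2=O(t^2n^2)$. When the processing of $x$ begins, every root is a leaf or a forget node, and distinct leaves have distinct bags. So a bag that occurs twice is the bag of a forget node and has size at most $t$. It follows that, apart from the leaves of edges and the joins of the second phase, all nodes have $D_i\le n^t$. The second phase for $x$ creates fewer than $2^t$ joins, each with $D_i\le(\deg(x)+1)n^t$. Summing over $x$ gives at most $2^t(n+2|E|)n^t$.
\end{proof}

To treat scores and score differences together, suppose that agent $x$ earns a vector $\gamma(x,c)\in\{-1,0,1\}^r$ by voting for $c$. The \emph{gain} of a voting order is the sum of the vectors earned.

\begin{theorem}\label{thm:main}
Given an unweighted instance and a tree decomposition of width $t\ge1$, all achievable score functions can be computed deterministically in time
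\[
2^{O(m)}(kt)^{O(t)}\,n^{t+m}\log^{O(1)}n .
\]
More generally, for any $r\ge1$ and any $\gamma$ as above, the set of gains of all voting orders can be computed in time $2^{O(r)}(kt)^{O(t)}n^{t+r+1}\log^{O(1)}n$.
\end{theorem}

\begin{proof}
The first claim follows from the second with $r=m-1$, since the scores of $m-1$ candidates determine the last score. We prove the second claim, using the decomposition of Lemma~\ref{lem:dec}.

\step{Checking a vote.}
For each agent $x$ and each $c\in P(x)$ we define an alphabet $\Sigma_{x,c}$, a map $\phi_{x,c}:\mc\to\ZZ^{\Sigma_{x,c}}$ and a threshold $\theta_{x,c}$. They will have the property that $x$ votes for $c$ if and only if
\begin{equation}\label{eq:test}
\sum_y\phi_{x,c}(\text{vote of }y)\ \le\ \theta_{x,c},
\end{equation}
where $y$ ranges over the earlier friends of $x$.

If $c\ne p_1(x)$, the alphabet has one symbol, so vectors and counters are just integers. Put $\phi_{x,c}(c)=-1$, put $\phi_{x,c}(c')=1$ for $c'\ne c$, and put $\theta_{x,c}=-1$. Then~\eqref{eq:test} says that $c$ has a strict majority.

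If $c=p_1(x)$, let $Q=P(x)\setminus\{c\}$ and $\Sigma_{x,c}=Q\cup\{\alpha,\beta\}$, where $\alpha$ and $\beta$ are new symbols. This alphabet has size $k+1\ge3$. A friend who votes for $c'\in Q$ supplies two tokens with symbol $c'$. Any other friend supplies one token $\alpha$ and one token $\beta$. Accordingly, put $\phi_{x,c}(c')=2u_{c'}$ for $c'\in Q$ and $\phi_{x,c}(c')=u_\alpha+u_\beta$ otherwise, and let $\theta_{x,c}$ be the zero vector. Then~\eqref{eq:test} says that no symbol is on more than half of the tokens. This always holds for $\alpha$ and $\beta$. So it says that no candidate in $Q$ has a strict majority, as required.

\step{States.}
A \emph{state} of node $i$ is a tuple $(\prec,v,s,g)$ consisting of
\begin{itemize}\itemsep=0pt
\item a linear order $\prec$ on $B_i$;
\item a vote $v(x)\in P(x)$ for each $x\in B_i$;
\item a counter $s(x)=(\sigma_x,z_x)$ over $\Sigma_{x,v(x)}$ with $|z_x|\le2\deg(x)$, for each $x\in B_i$;
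\item a vector $g\in\{-n,\dots,n\}^r$.
\end{itemize}
There are at most $2^{O(r)}(kt)^{O(t)}D_in^r$ states. We \emph{mark} states bottom-up by the following rules.

\step{Leaf.}
A state is marked if $g=0$ and every $x\in B_i$ satisfies the following. If $B_i=\{x,y\}$ with $y\prec x$, then $s(x)\ge\phi_{x,v(x)}(v(y))$. Otherwise $s(x)\ge0$.

\step{Forget node.}
Let $x$ be the forgotten agent. For every marked state $(\prec',v',s',g')$ of the child with $s'(x)\le\theta_{x,v'(x)}$, mark the state obtained by restricting $\prec'$, $v'$ and $s'$ to $B_i$ and putting $g=g'+\gamma(x,v'(x))$.

\step{Join node.}
The state $(\prec,v,s,g)$ is marked if the children have marked states $(\prec',v',s',g')$ and $(\prec'',v'',s'',g'')$ such that
\begin{itemize}\itemsep=0pt
\item their orders and votes are restrictions of $\prec$ and $v$;
\item $g=g'+g''$;
\item $s(x)\ge s'(x)+s''(x)$ for all $x\in B_i$, where the counter of an agent missing from a child's bag is taken to be $0$.
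\end{itemize}

The algorithm outputs the vectors $g$ of the marked states of the root.

\step{Every output is a gain.}
Let $V_i$ be the set of agents in the bags of the subtree of $i$, and let $E_i$ be the set of edges whose leaves are in that subtree. We claim that for every marked state of $i$, the order $\prec$ and the votes $v$ extend to $V_i$ with the following properties. The vector
\[
\Phi_i(x)=\sum_{y:\ xy\in E_i,\ y\prec x}\phi_{x,v(x)}(v(y))
\]
is at most $s(x)$ for $x\in B_i$, and at most $\theta_{x,v(x)}$ for $x\in V_i\setminus B_i$. Moreover, $g=\sum_{x\in V_i\setminus B_i}\gamma(x,v(x))$.

We use induction. The claim is immediate at leaves and forget nodes. At a join node with children $j$ and $j'$, we have $V_j\cap B_i=B_j$ and $(V_j\cup B_i)\cap V_{j'}=B_{j'}$. Two linear orders that agree on their common elements have a common linear extension. So we can merge the order on $V_j$ with $\prec$, and merge the result with the order on $V_{j'}$. The votes agree on common agents. Since $E_i$ is the disjoint union of $E_j$ and $E_{j'}$, the sums $\Phi$ add up. An agent forgotten in one subtree does not occur in the other. The claim follows.

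At the root we obtain a voting order and a map $v$ that passes~\eqref{eq:test} at every agent. By induction along the order, $v$ gives the votes actually cast. Hence $g$ is the gain of this order.

\step{Every gain is output.}
Fix a voting order and its votes $v$. At each node $i$, take the restrictions of the order and of $v$ to $B_i$, and let $g$ be the sum of the vectors earned by $V_i\setminus B_i$. It remains to choose counters, which we do separately for each agent $x$. Let $T_x$ be the subtree of nodes whose bags contain $x$.

If $v(x)\ne p_1(x)$, use the integer $\Phi_i(x)$ at every node $i$ of $T_x$. If $v(x)=p_1(x)$, place the two tokens of each earlier friend $y$ on the leaf of the edge $xy$. There are at most $2\deg(x)$ tokens, and by~\eqref{eq:test} no symbol is on more than half of them. Contract every forget node of $T_x$ into its child and apply Lemma~\ref{lem:counter}. Give every forget node of $T_x$ the counter of its child.

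In both cases, the counters satisfy the rules at all nodes of $T_x$, and the counter at the root of $T_x$ is at most $\theta_{x,v(x)}$. So all the chosen states are marked.

\step{Running time.}
Leaves and forget nodes are handled by scanning the tables. At a join node $i$, enumerate $\prec$, $v$, and the three symbols $\sigma'_x,\sigma''_x,\sigma_x$ of every $x\in B_i$. There are $(kt)^{O(t)}$ choices. For a fixed choice, the tables of the children are $0/1$ arrays $F'(z',g')$ and $F''(z'',g'')$, where $z'$ and $z''$ are vectors indexed by $B_i$. If $x$ is missing from a child's bag, that child's array is zero unless its coordinate $x$ is $0$. Let $R_x$ be the indicator from Lemma~\ref{lem:elem} for the three symbols of $x$. We must mark the pairs $(z,g)$ for which
\[
\sum_{\substack{z',z''\\ g'+g''=g}}F'(z',g')F''(z'',g'')\prod_{x\in B_i}R_x(z'_x,z''_x,z_x)
\]
is positive.

By Lemma~\ref{lem:elem}, this number is a signed sum of at most $2^{t+1}$ expressions of the same form in which every $R_x$ is elementary, say with data $I'_x,I''_x,\eta_x,J_x$. We evaluate such an expression for all $(z,g)$ in three steps.
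\begin{enumerate}\itemsep=0pt
\item Set to zero the entries of $F'$ and $F''$ that violate some condition $z'_x\in I'_x$ or $z''_x\in I''_x$. Reflect $F''$ in the coordinates with $\eta_x=-1$.
\item Convolve the two arrays. The result is indexed by $g$ and by the numbers $y_x=z'_x+\eta_xz''_x$.
\item For one $x$ at a time, replace the index $y_x$ by the index $z_x$ by summing over $y_x\in J_x(z_x)$. With prefix sums, this takes a constant number of operations per entry.
\end{enumerate}
All arrays have $2^{O(t+r)}D_in^r$ entries of $O((t+r)\log n)$ bits. By Kronecker substitution, the convolution is a single integer multiplication, which takes near-linear time~\cite{SS}. Thus node $i$ costs $2^{O(r)}(kt)^{O(t)}D_in^r\log^{O(1)}n$. Summing over $i$ with Lemma~\ref{lem:dec} proves the theorem.
\end{proof}

\begin{corollary}\label{cor:unw}
Given a tree decomposition of width $t\ge1$, UPW can be solved in time $2^{O(m)}(kt)^{O(t)}n^{t+m}\log^{O(1)}n$, and UNW can be solved in time $m(kt)^{O(t)}n^{t+2}\log^{O(1)}n$.
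\end{corollary}

\begin{proof}
For UPW, scan the achievable score functions. For UNW, consider each rival $c\ne c^*$ and take $r=1$. A vote for $c$ earns $1$, a vote for $c^*$ earns $-1$, and other votes earn $0$. Then $c^*$ is a necessary winner if and only if no rival admits a positive gain.
\end{proof}

\begin{corollary}\label{cor:wnw}
Given a tree decomposition of width $t\ge1$, WNW can be solved with $m(kt\log n)^{O(t)}n^{2t+2}$ arithmetic operations.
\end{corollary}

\begin{proof}
For each rival, multiply the values $\gamma$ from the previous proof by the weights. The marking rules remain correct if $g$ is allowed to be any integer. For each $(\prec,v,s)$ it is enough to store the largest marked $g$.

At a join node, fix the order, votes and symbols as before, and enumerate all pairs $(z',z'')$. For each pair, the admissible vectors $z$ form a box, because each $z_x$ is subject only to its own linear inequalities. Split this box into $(O(\log n))^{t+1}$ products of dyadic intervals. For each such product, keep the largest value $g'+g''$ assigned to it. Every $z$ then reads its value from the $(O(\log n))^{t+1}$ products containing it. Node $i$ costs $(kt\log n)^{O(t)}D_i^2$ operations, and $\sum_iD_i^2\le(\sum_iD_i)^2\le2^{O(t)}n^{2t+2}$.
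\end{proof}

With two candidates, the winner problems need no assumption on the network.

\begin{proposition}\label{prop:two}
For $m=2$, UPW and UNW can be solved in linear time on every graph.
\end{proposition}

\begin{proof}
Here $P(x)=\mc$ for all $x$. If a connected component contains an agent with top candidate $c$, then a breadth-first order starting from that agent makes the whole component vote for $c$. In any other component, nobody can be the first to vote for $c$. This gives the maximum score of each candidate. The candidate $c^*$ is a possible winner if and only if its maximum score is at least $n/2$. It is a necessary winner if and only if the other candidate's maximum score is at most $n/2$.
\end{proof}

\section{Intractable cases}

In this section $k=2$. An agent has \emph{type} $(e,e')$ if her top candidate is $e$ and her other preferred candidate is $e'$. If such an agent has only one friend, she votes for $e'$ exactly when that friend precedes her and votes for $e'$.

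All our lower bounds use the following construction. Take an instance of \textsc{Vector Subset Sum} and let $W=\sum_jw_j$. After trivial preprocessing, we may assume that $0\ne w_j\le K$ for all $j$ and that $0\ne K\le W$. Fix integers $m\ge3$ and $\rho\ge1$, and write $r=h+\ell$ with $h\ge0$ and $0\le\ell\le m-2$. The first $h$ equations will be checked by agents and the last $\ell$ by candidates.

The candidates are $a,c,d_1,\dots,d_{m-2}$, and we also write $b$ for $d_1$. For each $i\le h$ we create a \emph{hub} $y_i$ of type $(b,c)$. She has the following friends, who have no other friends:
\begin{itemize}\itemsep=0pt
\item one \emph{supporter} of type $(c,b)$;
\item $2K_i$ \emph{opponents} of type $(a,c)$;
\item $2\rho K_i$ \emph{dependants} of type $(b,c)$.
\end{itemize}
For each $j\le q$, let $L_j=\|w_j\|_1$. We create a \emph{selector} $x_j$ of type $(c,a)$. She has the following friends, who have no other friends:
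\begin{itemize}\itemsep=0pt
\item $L_j-1$ \emph{followers} of type $(c,a)$;
\item $2L_j+1$ \emph{anchors} of type $(a,b)$;
\item for each $i\le\ell$, $\rho w_{j,h+i}$ \emph{recorders} of type $(d_i,c)$.
\end{itemize}
Finally, for each $j\le q$ and $i\le h$, we create $2w_{j,i}$ \emph{connectors} of type $(b,c)$. The friends of each of them are exactly $x_j$ and $y_i$.

The number of agents is $n_0=O(\rho q\|K\|_1+h)$. Deleting the $h$ hubs leaves a forest of stars. The treewidth is at most $\max\{h,2\}$: eliminate first the agents of degree at most one, then the connectors, then the selectors, and then the hubs.

Let $n_a$ be the number of agents who have $a$ among their preferred candidates. Define a target score function $\#^*$ by
\begin{align*}
\#^*(a)&=n_a-\|K\|_1,\\
\#^*(d_i)&=\rho(W_{h+i}-K_{h+i})&&\text{for }i\le\ell,\\
\#^*(d_i)&=0&&\text{for }i>\ell,
\end{align*}
with the rest of the $n_0$ votes going to $c$. All these values lie between $0$ and $n_0$. Define also
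\[
\loss(\#)=\rho\,(n_a-\#(a))+\sum_{i=1}^{m-2}\#(d_i).
\]
So an agent contributes $\rho$ to the loss if $a$ is among her preferred candidates and she does not vote for it, and she contributes $1$ if she votes for some $d_i$. The loss of the target is
\[
\Lambda=\loss(\#^*)=\rho\sum_{i\le h}K_i+\rho\sum_{i>h}W_i .
\]

\begin{lemma}\label{lem:gadget}
The construction has the following properties.
\begin{enumerate}\itemsep=0pt
\item Every achievable $\#$ has $\loss(\#)\ge\Lambda$.
\item If some achievable $\#$ has $\loss(\#)=\Lambda$ and $\#(d_i)=\#^*(d_i)$ for all $i\le\ell$, then $w(S)=K$ for some $S$.
\item If $w(S)=K$ for some $S$, then $\#^*$ is achievable.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first two claims, fix a voting order with score function $\#$.

\step{Select a subset.}
Let $S$ be the set of indices $j$ such that $x_j$ votes for $c$. The other selectors vote for $a$. For $j\in S$, the selector and all her followers vote for $c$, whatever their order. These agents contribute
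\begin{equation}\label{eq:l1}
\rho\sum_{j\in S}L_j=\rho\sum_{i=1}^rw(S)_i
\end{equation}
to the loss. For $j\notin S$, all recorders of $x_j$ vote for their top candidates. These agents contribute
\begin{equation}\label{eq:l2}
\rho\sum_{i>h}\bigl(W_i-w(S)_i\bigr).
\end{equation}

\step{Check the hubs.}
We claim that the opponents and dependants of $y_i$ contribute at least
\begin{equation}\label{eq:l3}
2\rho\max\{0,\,K_i-w(S)_i\}.
\end{equation}
If $y_i$ votes for $b$, then so do her $2\rho K_i$ dependants, and the claim holds.

Suppose that $y_i$ votes for $c$. Then a strict majority of her earlier friends voted for $c$. An earlier friend who votes for $c$ is either the supporter or a connector whose selector voted for $c$. There are at most $2w(S)_i+1$ such friends. Opponents who precede $y_i$ vote for $a$, so at most $2w(S)_i$ opponents precede her. Each remaining opponent votes for $c$ and contributes $\rho$. This proves the claim.

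The bounds~\eqref{eq:l1}, \eqref{eq:l2} and~\eqref{eq:l3} concern disjoint sets of agents. Adding them and using $p+2\max\{0,p'-p\}=p'+|p'-p|$ gives
\[
\loss(\#)\ \ge\ \Lambda+\rho\sum_{i\le h}|K_i-w(S)_i| .
\]
This proves the first claim of the lemma.

\step{Check the scores.}
If $\loss(\#)=\Lambda$, then $w(S)_i=K_i$ for all $i\le h$. Moreover, \eqref{eq:l1} and~\eqref{eq:l2} then add up to $\Lambda$, so no other agent contributes to the loss. In particular, for $i\le\ell$, the only votes for $d_i$ come from the recorders counted in~\eqref{eq:l2}. Thus $\#(d_i)=\rho(W_{h+i}-w(S)_{h+i})$. If this equals $\#^*(d_i)$, then $w(S)_{h+i}=K_{h+i}$. This proves the second claim.

\step{Order construction.}
Let $w(S)=K$. The agents vote in six rounds.
\begin{enumerate}\itemsep=0pt
\item The selectors $x_j$ with $j\in S$ vote. They choose $c$.
\item Their connectors and all supporters vote for $c$, and all opponents vote for $a$.
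\item The hubs vote. Hub $y_i$ sees $2K_i+1$ votes for $c$ and $2K_i$ votes for $a$, so she chooses $c$.
\item The remaining connectors vote. Each sees only her hub and chooses $c$. All anchors vote for $a$.
\item The selectors $x_j$ with $j\notin S$ vote. Each sees $2L_j+1$ votes for $a$ and at most $2L_j$ other votes, so she chooses $a$.
\item Everyone else votes. Followers copy their selectors, and dependants choose $c$. Recorders of $x_j$ choose $c$ if $j\in S$, and their top candidates otherwise.
\end{enumerate}
Among the $n_a$ agents who could vote for $a$, exactly $\sum_{j\in S}L_j=\|K\|_1$ do not. The votes for the candidates $d_i$ are exactly those of the recorders of the $x_j$ with $j\notin S$. So the score function is $\#^*$.
\end{proof}

We now add isolated agents, who always vote for their top candidates. They do not affect the structural properties of the graph noted above.

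\begin{lemma}\label{lem:red}
An instance of \textsc{Vector Subset Sum} of dimension $r$ can be transformed into
\begin{enumerate}\itemsep=0pt
\item an equivalent instance of UPW with $m$ candidates and $h=r-m+2$ hubs, for any $3\le m\le r+2$;
\item an instance of UNW with three candidates and $h=r$ hubs that has the opposite answer.
\end{enumerate}
The instances have $r^{O(1)}q\|K\|_1$ agents and can be built in time near-linear in this bound.
\end{lemma}

\begin{proof}
For UPW, take $\ell=m-2$ and $\rho=2m-2$. For each candidate $e$, add $n_0-\#^*(e)$ isolated agents with top candidate $e$. We ask whether $a$ is a possible winner.

Let $\#$ be the score function of the original $n_0$ agents under some order, and let $\Delta=\#-\#^*$. The total score of $e$ is $n_0+\Delta(e)$. If the subset sum instance has a solution, then Lemma~\ref{lem:gadget} gives an order with $\Delta=0$, and $a$ is a winner. Conversely, suppose that $a$ is a winner. Since $\sum_e\Delta(e)=0$, we have
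\begin{align*}
&\bigl(\Delta(a)-\Delta(c)\bigr)+2\sum_{i=1}^{m-2}\bigl(\Delta(a)-\Delta(d_i)\bigr)\\
&\qquad=(2m-2)\Delta(a)-\sum_{i=1}^{m-2}\Delta(d_i)\\
&\qquad=\Lambda-\loss(\#)\ \le\ 0 .
\end{align*}
Each difference in the first line is nonnegative, so each is zero. Hence $\Delta$ is constant, and therefore zero. By Lemma~\ref{lem:gadget}, the subset sum instance has a solution.

For UNW, take $m=3$, $\ell=0$ and $\rho=1$. Then $\loss(\#)=n_a-\#(a)+\#(b)$ and $\Lambda=n_a-\#^*(a)$. Add $n_0+1$ isolated agents with top candidate $a$, and $n_0+\#^*(a)$ with top candidate $b$. We ask whether $b$ is a necessary winner. The total score of $c$ is at most $n_0$, so $c$ never beats $b$. The candidate $a$ beats $b$ if and only if $\#(a)-\#(b)\ge\#^*(a)$, that is, if and only if $\loss(\#)\le\Lambda$. By Lemma~\ref{lem:gadget}, this happens for some order if and only if the subset sum instance has a solution.
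\end{proof}

\begin{theorem}\label{thm:w1}
Let $k=2$.
\begin{enumerate}\itemsep=0pt
\item With three candidates, UPW and the complement of UNW are W[1]-hard parameterized by the number of vertices whose deletion leaves a forest of stars. Hence they are W[1]-hard parameterized by treewidth, by treedepth, and by feedback vertex set number.
\item On forests of stars, UPW is W[1]-hard parameterized by the number of candidates.
\end{enumerate}
\end{theorem}

\begin{proof}
For unary input, the transformations of Lemma~\ref{lem:red} take polynomial time. With $m=3$, they create at most $r$ hubs. Deleting the hubs leaves a forest of stars, so each parameter in the first claim is at most $r+2$. With $m=r+2$, the UPW instance has no hubs. Both claims now follow from~(A).
\end{proof}

In particular, neither UPW nor UNW can be solved in time $f(t+m)\,n^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$. This settles the question raised in~\cite{GNNW}.

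\begin{theorem}\label{thm:seth}
Assume SETH. Fix $t\ge2$, $m\ge3$ and $\varepsilon>0$, and let $k=2$. On instances with $m$ candidates, given with a tree decomposition of width at most $t$,
\begin{enumerate}\itemsep=0pt
\item UPW cannot be solved in time $O(n^{t+m-2-\varepsilon})$, and the achievable score functions cannot be listed in this time;
\item UNW cannot be solved in time $O(n^{t-\varepsilon})$.
\end{enumerate}
If $m\ge4$, then UPW cannot be solved in time $O(n^{m-2-\varepsilon})$ even on forests of stars.
\end{theorem}

\begin{proof}
We may assume $\varepsilon<1$. Apply Lemma~\ref{lem:red} with $r=t+m-2$ for the first claim, with $r=t$ for the second, and with $r=m-2$ for the last. In the first two cases there are $t$ hubs, and the elimination order described above gives a decomposition of width at most $t$. In the last case there are no hubs. For UNW with $m>3$, add candidates that nobody prefers.

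In every case $r\ge2$ is a constant and $n=O(q\|K\|_1)$. An algorithm with running time $O(n^{r-\varepsilon})$ would therefore solve \textsc{Vector Subset Sum} in dimension $r$ in time $q^{O(1)}\|K\|_1^{r-\varepsilon}$, including the time for the transformation. This contradicts~(B). Finally, a list of all achievable score functions decides UPW in one scan.
\end{proof}

\section{Conclusions}

A single counter per agent suffices to check the majority rule along a tree decomposition, however many candidates the agent is willing to vote for. This lowers the exponent for computing all outcomes of an unweighted social poll from $2tk+2m+1$ to $t+m$. Under SETH, for $t\ge2$ and $m\ge3$, the best exponent lies between $t+m-2$ and $t+m$ for possible winners, and between $t$ and $t+2$ for necessary winners. We have not closed these additive gaps. For weighted necessary winners a larger gap remains, between $t$ and $2t+2$, because our convolution step does not apply to maximization with large weights.

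\end{document}
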